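# No black-box algorithm converges on all smooth convex programs without a regularity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how much global convergence can be guaranteed for constrained optimization when no regularity is assumed. We consider all algorithms that learn about the problem through exact values and derivatives, of any order, at points of their choice. For every such algorithm, possibly randomized, there is a feasible $C^\infty$ convex program on the unit cube of $\mathbb R^3$, with one nonlinear constraint, on which the probability of converging to a solution, or even to an approximate-KKT point, is below any prescribed positive number. If one bound is infinite, the same holds for the probability of generating a bounded sequence with at least one such limit point, although a solution exists. Conversely, for $C^1$ problems with finite bounds, optimality of all limit points is always attainable. Convergence is then attainable for convex problems in two variables, and under any modulus of sensitivity prescribed in advance. Finally, for smooth convex problems with finite bounds and $K\ge2$ levels of priority, deterministic methods need exactly $K$ nested limits in the worst case to reach a solution.

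**MSC:** 65K05; 90C25; 90C30; 90C60

**Keywords:** Constrained optimization; Global convergence; Regularity assumption; Penalty parameter; Least constraint violation

## 1. Introduction

We consider the nonlinear programming problem

$$
\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad l\le x\le u, \tag{1.1}
$$

where $x\in\mathbb R^n$, $c(x)\in\mathbb R^m$ and $-\infty\le l_i<u_i\le+\infty$. We write $X$ for the box defined by the bounds, $N(x)$ for its normal cone at $x$, $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $\varphi=\frac12\|c\|^2$. The problem may be infeasible, so the following notions are used.

**Definition 1.1** (see [12,16]). A point $x^*\in X$ is *$\varphi$-stationary* if $-\nabla\varphi(x^*)\in N(x^*)$. It is *substationary* if $-g(x^*)-A(x^*)\lambda\in N(x^*)$ for some $\lambda\in\mathbb R^m$.

**Definition 1.2** (see [13]). A *solution* of (1.1) is a minimizer of $f$ over the set of minimizers of $\varphi$ on $X$. The set of solutions is denoted by $S$, and the values of $f$ and $\varphi$ on it by $f^*$ and $\varphi^*$.

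For a feasible problem these are the usual global solutions. They need not be substationary. For example, no solution of

$$
\min\ x_1\quad\text{s.t.}\quad x_1^2=0,\quad -1\le x_1,x_2\le1
$$

has a multiplier. Without regularity, a weaker target is therefore needed.

**Definition 1.3.** A $\varphi$-stationary point $x^*$ is *asymptotically stationary* if there are $y_k\in X$ and $\lambda_k\in\mathbb R^m$ such that

$$
y_k\to x^*,\qquad \operatorname{dist}\big(-g(y_k)-A(y_k)\lambda_k,\ N(x^*)\big)\to0. \tag{1.2}
$$

At a feasible point, (1.2) is the approximate-KKT condition [1]. Every solution $x^*$ is asymptotically stationary. To see this, let $y_k$ minimize $f(x)+\|x-x^*\|^2+k\|c(x)-c(x^*)\|^2$ over the points of $X$ in a closed ball around $x^*$. Then $y_k\to x^*$, and $N(y_k)\subseteq N(x^*)$ for large $k$.

Chen and Zhang [12], building on Gomes et al. [16], studied a trust-region method for (1.1) whose merit values and penalty parameters are both nonmonotone. Their convergence theorem assumes bounded iterates but no regularity. It states that all limit points are $\varphi$-stationary and that, under further hypotheses including constant rank, at least one is substationary. Later results without regularity also concern limit points [1,7]. For the minimization of a convex function over the minimizers of another, the basic results say that the distance to the solution set tends to zero [11,20].

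Convergence to a single point is known under additional assumptions. Rockafellar [19] obtains it for convex programs that have multipliers. Attouch et al. [2] use an integrability condition that links the speed of the penalty parameter to the geometry of the problem. Bolte and Pauwels [8] treat SQP methods for semialgebraic data under a constraint qualification, and Basu and Mohammad-Nezhad [4] treat central paths for definable data. This leaves the question whether a better penalty rule, a better acceptance test, or some different method could converge with no such assumption.

We show that the answer is negative for every method that accesses the problem through values and derivatives. The failure occurs for feasible $C^\infty$ convex programs in three variables, and randomization does not remove it (Theorem 3.7). When one bound is infinite, a bounded sequence with one asymptotically stationary limit point cannot be guaranteed either (Theorem 3.8). Theorems 3.1 and 3.2 show what remains possible. Finally, (1.1) has two levels of priority, $\varphi$ and then $f$. Theorem 4.2 determines the exact number of nested limits that deterministic methods need for convex problems with any number of levels.

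The closest negative results that we know are of two kinds. Gilbert et al. [14] and Bolte and Pauwels [9] construct smooth convex problems on which particular paths or methods fail to converge. Zhang et al. [22], for zero-respecting methods in convex bilevel optimization, and Bastounis et al. [3], for inexact data, give barriers to reaching a prescribed accuracy in finite time. Neither kind excludes the existence of a method that converges in the limit.

The idea of our proof is to hide an arbitrary sequence $z_1,z_2,\dots$ in one convex constraint. Each evaluation reveals only finitely many terms, while the optimal values of the last variable form the interval $[\liminf z_j,\limsup z_j]$. An adversary can then hold the sequence at $0$ until the iterates follow, then hold it at $1$, and so on. This waiting argument goes back to Gold [15], and the device of hiding information from the evaluations to Nemirovsky and Yudin [18]. We code information in the digits of a monotone limit, as Specker [21] did. Counting nested limits is the viewpoint of the solvability complexity index [5], and the gap between limits and limit points is studied in computable analysis [10]. Our contribution is to realize these obstructions by smooth convex programs of fixed dimension, with exact information.

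In Section 2 we describe the admissible algorithms and one particular algorithm. Section 3 contains the results for (1.1). Section 4 treats several levels of priority, and Section 5 discusses the scope of the results.

## 2. Description of the algorithms

**Definition 2.1.** At step $k=1,2,\dots$, a *deterministic algorithm* chooses a query point $y_k\in X$ and an iterate $x_k\in\mathbb R^n$. It then receives the exact values and all existing partial derivatives of the problem functions at $y_k$. Both $y_k$ and $x_k$ are arbitrary functions of $X$ and of the earlier answers. A *randomized algorithm* is a family of deterministic ones, indexed by a random seed, such that $y_k$ and $x_k$ are random variables on every problem.

No restriction is placed on memory or computation. A method that makes several evaluations per iteration is included by repeating its current iterate, and so is a method that stops. The definition thus covers SQP, filter, penalty and augmented Lagrangian methods, with monotone or nonmonotone rules, and any averaging or restarting of them.

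For the positive result we use an exhaustive search. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\downarrow0$.

**Algorithm 2.1.**

*Step 0:* Given a bounded box $X$, a continuous map $\gamma$ from $[0,1]$ onto $X$ and a modulus $\omega$, set $k:=1$.

*Step 1:* Choose $e_k\in(0,k^{-2}]$ with $\omega(2e_k)\le k^{-2}$. Choose a finite set $T_k\subset[0,1]$ such that for every $v\in[0,1]$ there is $v'\in T_k$ with

$$
v'\le v,\qquad \|\gamma(v')-\gamma(v)\|\le e_k/k. \tag{2.1}
$$

*Step 2:* Let $T_k'=\{v\in T_k\mid \varphi(\gamma(v))\le\min_{T_k}\varphi\circ\gamma+e_k\}$ and $\hat f_k=\min_{T_k'}f\circ\gamma$.

*Step 3:* Let $v_k$ be the least $v\in T_k'$ with $f(\gamma(v))\le\hat f_k+1/k$. Set $x_k=\gamma(v_k)$.

*Step 4:* Set $k:=k+1$ and go to Step 1.

**Remark.** The set $T_k$ exists because $\gamma$ is uniformly continuous. Taking the least admissible parameter is the familiar leftmost-path rule of computability theory. The algorithm serves only to mark the boundary of the negative results and is not meant for practical use.

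## 3. Global convergence

The positive results use the following assumptions.

(AS1) $X$ is bounded, and $f$ and $c$ are continuously differentiable near $X$.

(AS2) There is $C>0$ such that $f^*-f(x)\le C\,\omega(\varphi(x)-\varphi^*)$ for all $x\in X$.

**Theorem 3.1.** *Under (AS1), every limit point of the sequence generated by Algorithm 2.1 is a solution. If (AS2) also holds, then the sequence converges.*

**Proof.** Let $v^*=\min\gamma^{-1}(S)$, and let $v_k'\in T_k$ correspond to $v^*$ as in (2.1). Let $k$ exceed the Lipschitz constants of $f$ and $\varphi$ on $X$. Then

$$
\varphi(\gamma(v_k'))\le\varphi^*+e_k,\qquad f(\gamma(v_k'))\le f^*+e_k .
$$

Hence $v_k'\in T_k'$, we have $\varphi\circ\gamma\le\varphi^*+2e_k$ on $T_k'$, and $f(x_k)\le f^*+e_k+1/k$. This proves the first statement.

Under (AS2), $\hat f_k\ge f^*-Ck^{-2}$. So $f(\gamma(v_k'))\le\hat f_k+(C+1)k^{-2}$, which gives $v_k\le v_k'\le v^*$ for large $k$. Every limit point of $\{v_k\}$ lies in $\gamma^{-1}(S)$. Therefore $v_k\to v^*$. □

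With $\omega(r)=1/\log(\mathrm e+1/r)$, assumption (AS2) holds whenever $\varphi$ satisfies a Hölder error bound on $X$. By the Łojasiewicz inequality [6], this includes all data that are real analytic near $X$. It also holds for feasible problems in which a solution minimizes some Lagrangian $f+\lambda^Tc$ on $X$. Moreover, by compactness, every problem satisfying (AS1) satisfies (AS2) with its own modulus

$$
r\mapsto\max\{f^*-f(x)\mid x\in X,\ \varphi(x)\le\varphi^*+r\}.
$$

Thus (AS2) asks only that a valid modulus be known in advance. For convex problems in the plane, this knowledge is unnecessary.

**Theorem 3.2.** *There is a deterministic algorithm that converges to a solution whenever $n=2$, (AS1) holds, and $f$ and $\varphi$ are convex on $X$.*

**Proof.** Let $S_1$ be the set of minimizers of $\varphi$ on $X$. Take increasing finite sets $G_k$ whose union is dense in $X$, and put

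$$
C_k=\{x\in X\mid \varphi(y)+\nabla\varphi(y)^T(x-y)\le\min\nolimits_{G_k}\varphi\ \text{ for all } y\in G_k\},
$$

$$
D_k=\operatorname{conv}\{y\in G_k\mid\nabla\varphi(y)=0\}.
$$

Then $D_k\subseteq S_1\subseteq C_k$, and the compact sets $C_k$ decrease to $S_1$.

If $D_k$ has interior points, let $E_k=C_k$, and let $\eta_k$ be $1/k$ plus the Hausdorff distance between $C_k$ and $D_k$. Otherwise, choose a line $L_k$ minimizing $w_k=\max_{x\in C_k}\operatorname{dist}(x,L_k)$, and let

$$
\eta_k=(w_k+1/k)^{1/2},\qquad E_k=\{x\in X\mid\operatorname{dist}(x,L_k)\le\eta_k\}.
$$

Find $p_k\in E_k$ at which $\psi=f+\sqrt{\eta_k}\,\|\cdot\|^2$ is within $\eta_k$ of its minimum on $E_k$. Finitely many queries suffice: scan a dense sequence of points $p\in E_k$ until $\max_{y\in E_k}\nabla\psi(p)^T(p-y)\le\eta_k$. Let $x_k$ be the projection of $p_k$ onto $C_k$.

If $S_1$ is a point, then $x_k$ converges to it. In the other two cases we show that there is a compact convex set $E$ such that, for large $k$,

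$$
E\subseteq E_k,\qquad \max_{x\in E_k}\operatorname{dist}(x,E)=O(\eta_k),\qquad\eta_k\to0. \tag{3.1}
$$

*Case 1: $S_1$ has interior points.* Then $D_k\to S_1$, and (3.1) holds with $E=S_1$.

*Case 2: $S_1$ is a nondegenerate segment on a line $L$.* Then $w_k\to0$, and $L_k$ passes within $w_k$ of two fixed points of $L$. Hence $|\operatorname{dist}(x,L_k)-\operatorname{dist}(x,L)|=O(w_k)=o(\eta_k)$ on $X$. By Hoffman's error bound for polyhedra, (3.1) holds with $E=L\cap X$.

Let $p^*$ be the least-norm minimizer of $f$ on $E$. By (3.1), $\psi(p_k)\le\psi(p^*)+\eta_k$ and $f(p_k)\ge f(p^*)-O(\eta_k)$. So $f(p_k)\to f(p^*)$ and $\|p_k\|^2\le\|p^*\|^2+O(\sqrt{\eta_k})$, which imply $p_k\to p^*$. Thus $x_k$ tends to the projection of $p^*$ onto $S_1$. In Case 1 this is $p^*$. In Case 2 it minimizes $f$ on $S_1$, because $f$ is monotone along $E$ on each side of $p^*$. □

We now turn to the negative results. The variables are $x=(s,t,\xi)$, and $X=[0,1]^2\times Y$ with $Y=[0,1]$ or $Y=[0,\infty)$.

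Let $\rho\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\rho''(v)=\mathrm e^{-1/v}$ for $v>0$. Since $\rho''$ is nondecreasing and at most $1$, for every $L>0$,

$$
\rho'(v)^2\le L^2\rho''(v)\quad\text{for all } v\le L. \tag{3.2}
$$

For $a\in\{0,1\}^{\mathbb N}$, define

$$
\tau(a)=\frac14+\sum_{i\ge1}a_i3^{-i}\in\Big[\frac14,\frac34\Big].
$$

The map $\tau$ is continuous and injective. The first lemma gives a convex objective that reads the digits of $t$.

**Lemma 3.3.** *Let $H_1,H_2,\dots$ be closed half-lines, all unbounded above if $Y=[0,\infty)$. There is $F\in C^\infty(\mathbb R^2)$ with the following properties.*

(i) *On $[0,1]\times Y$, the function $F(t,\xi)$ is convex and $\partial_tF\le-1$.*

(ii) *If $I_a=Y\cap\bigcap_{a_i=1}H_i$ is nonempty, then the set of minimizers of $F$ on $[0,\tau(a)]\times Y$ is $\{\tau(a)\}\times I_a$.*

**Proof.** Write $H_i=\{\xi\mid \nu_i(\xi-r_i)\le0\}$ with $\nu_i=\pm1$. By hypothesis, $\nu_i(\xi-r_i)\le L_i$ on $Y$ for some $L_i>0$. The sets $\{\tau(a)\mid a_i=0\}$ and $\{\tau(a)\mid a_i=1\}$ are compact and disjoint. So there is $\chi_i\in C_c^\infty(\mathbb R)$ with $\chi_i(\tau(a))=a_i$ for all $a$. Put

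$$
q_i(t,\xi)=\varepsilon_i\,\chi_i(t)^2\rho(\nu_i(\xi-r_i)),\qquad F=t^2-4t+\sum_{i\ge1}q_i .
$$

Choose $\varepsilon_i>0$ so small that $4\varepsilon_iL_i^2\max(\chi_i')^2\le2^{-i}$, and that all derivatives of $q_i$ of orders $0,\dots,i+1$ are bounded by $2^{-i}$ on $\mathbb R\times(Y\cup[-i,i])$. Then $F\in C^\infty(\mathbb R^2)$, and $\partial_tF\le2-4+1$ on $[0,1]\times Y$.

Let $p_i=2^{-i}t^2+q_i$. On $[0,1]\times Y$ we have $\partial_{tt}p_i\ge2^{-i}$ and $\partial_{\xi\xi}p_i=\varepsilon_i\chi_i^2\rho''\ge0$. By (3.2),

$$
(\partial_{t\xi}p_i)^2=4\varepsilon_i^2\chi_i^2(\chi_i')^2(\rho')^2\le2^{-i}\,\partial_{\xi\xi}p_i .
$$

Hence each $p_i$ is convex there, and so is $F=-4t+\sum p_i$. This proves (i).

By (i), every minimizer in (ii) has $t=\tau(a)$. Up to a constant, $F(\tau(a),\xi)$ equals $\sum_{a_i=1}\varepsilon_i\rho(\nu_i(\xi-r_i))$. This sum is nonnegative, and its zero set in $Y$ is $I_a$. □

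Next we construct the constraints. Let $D$ be a countable discrete set, and give $Z=D^{\mathbb N}$ the product topology. Thus two sequences are close if they share a long initial word.

**Lemma 3.4.** *Let $b:Z\to[\frac14,\frac34]$ be upper semicontinuous. There are nonnegative convex functions $c_{z,\sigma}\in C^\infty(\mathbb R^2)$, for $z\in Z$ and $\sigma\in\{0,1\}^{\mathbb N}$, and a countable set $\mathcal U$ of nonnegative convex $C^\infty$ functions, with the following properties.*

(i) *The zero set of $c_{z,\sigma}$ is the segment $R=\{\tau(\sigma)\}\times[-1,b(z)]$.*

(ii) *Given $z$, $\sigma$ and finitely many points outside $R$, there is $\tilde c\in\mathcal U$ such that $c_{z',\sigma}=\tilde c$ near these points for all $z'$ in a neighbourhood of $z$.*

**Proof.** Call a function *adapted* to a compact convex set $Q\subset\mathbb R^2$ if it is nonnegative, convex and $C^\infty$, has zero set $Q$, and has a positive definite Hessian outside $Q$. Such a function exists. Indeed, $Q$ is an intersection of countably many closed discs, with centres $o_j$ and radii $r_j$, and we may take $\sum_j\delta_j\rho(\|y-o_j\|^2-r_j^2)$ with $\delta_j>0$ decreasing fast enough.

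Let $b_k$ be the supremum of $b$ over the sequences that share their first $k$ terms with $z$. Upper semicontinuity gives $b_k\downarrow b(z)$. Let $s_k=\frac14+\sum_{i\le k}\sigma_i3^{-i}$ and

$$
R_k=[s_k,\ s_k+\tfrac12 3^{-k}]\times[-1,b_k],\qquad k\ge0 .
$$

These rectangles decrease to $R$. We construct $c^k$ adapted to $R_k$, making all choices depend only on the first $k$ terms of $z$ and $\sigma$.

Let $c^0$ be adapted to $R_0$. Given $c^{k-1}$, take $h$ adapted to $R_k$. Take a nonnegative $\chi\in C_c^\infty(\mathbb R^2)$ that equals $1$ on an open set $U\supset R_{k-1}$ and is supported within distance $1/k$ of $R_{k-1}$. Put

$$
c^k=c^{k-1}+\varepsilon\chi h,\qquad\varepsilon>0 .
$$

Its zero set is $R_k$. On $U$, its Hessian is positive semidefinite, and positive definite outside $R_k$. On the compact set $\operatorname{supp}\chi\setminus U$, the Hessian of $c^{k-1}$ is positive definite, so that of $c^k$ is too if $\varepsilon$ is small. Elsewhere nothing has changed. Hence $c^k$ is adapted to $R_k$. We also take $\varepsilon$ so small that the $C^k$ norm of $\varepsilon\chi h$ is at most $2^{-k}$.

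The functions $c^k$ increase to a convex $C^\infty$ function $c_{z,\sigma}$ with zero set $\bigcap R_k=R$. Let $\mathcal U$ consist of all the functions $c^k$. It is countable because there are countably many initial words.

If $y\notin R$, then $\operatorname{dist}(y,R_k)>1/k$ for all large $k$. For such $k$, and every $z'$ sharing its first $k$ terms with $z$, all later increments vanish on a common neighbourhood of $y$. This proves (ii). □

The parameter $\sigma$ lets us place the feasible set where the algorithm never looks.

**Lemma 3.5.** *Let the constraint be $c_{z,\sigma}$, regarded as a function of the first two variables, and let all other problem data be fixed. Given one randomized algorithm, or countably many deterministic algorithms, there is $\sigma$ such that every iterate is a locally constant function of $z$. In the randomized case, this holds for all seeds outside a null set that does not depend on $z$.*

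**Proof.** For $\tilde c\in\mathcal U$ and $j\ge1$, consider the first coordinate of the $j$th query when the constraint is $\tilde c$. This gives countably many random variables, each with at most countably many atoms. Choose $\sigma$ so that $\tau(\sigma)$ is not one of these atoms. Outside one null set of seeds, no query in any of these runs has first coordinate $\tau(\sigma)$. For deterministic algorithms we simply avoid countably many numbers.

Fix such a seed and any $z$. Suppose that the first $j\ge0$ queries of the run on $c_{z,\sigma}$ lie outside its zero set. By Lemma 3.4(ii), the answers agree with those for some $\tilde c\in\mathcal U$. So the next query also occurs in the run on $\tilde c$, and its first coordinate is not $\tau(\sigma)$. By induction, no query lies in the zero set. By Lemma 3.4(ii) again, any finite initial part of the run is the same for all $z'$ near $z$. □

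**Remark.** The lemma, and hence each negative result below, remains true if certain subproblems are solved exactly. Suppose that the algorithm may choose a strongly convex $C^1$ function $\psi$ and numbers $\alpha,\beta\ge0$, and receive as its query point the minimizer $y$ of $\psi+\alpha c+\beta c^2$ on $X$. Choose $\sigma$ as above, using the minimizers of the functions $\psi$ in place of the queries. If $c(y)=0$, then $\nabla c(y)=0$, so $y$ minimizes $\psi$, which is excluded. If $c(y)>0$, then $y$ remains the minimizer for every nonnegative convex function that agrees with $c$ near $y$. So the same induction applies. This covers exact proximal steps.

Now let $P_1,P_2,\dots$ be closed subsets of $Z$, and let $H_i$ and $F$ be as in Lemma 3.3. Put

$$
a_i(z)=\mathbf 1_{P_i}(z),\qquad b(z)=\tau(a(z)),\qquad I(z)=Y\cap\bigcap_{i:\,z\in P_i}H_i. \tag{3.3}
$$

The function $b$ is upper semicontinuous, being a uniformly convergent sum of such functions. We consider the problems

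$$
\min\ F(t,\xi)\quad\text{s.t.}\quad c_{z,\sigma}(s,t)=0,\quad (s,t,\xi)\in[0,1]^2\times Y. \tag{3.4}
$$

Since $c_{z,\sigma}\ge0$, the constraint is equivalent to $c_{z,\sigma}\le0$. Thus (3.4) is a feasible convex program.

**Lemma 3.6.** *If $I(z)\ne\emptyset$, then the solution set of (3.4) and its set of asymptotically stationary points both equal $\{\tau(\sigma)\}\times\{b(z)\}\times I(z)$.*

**Proof.** The solution set is given by Lemmas 3.3 and 3.4, and solutions are asymptotically stationary. Conversely, let $(s^*,t^*,\xi^*)$ be asymptotically stationary, with $y_k=(s_k,t_k,\xi_k)$ and $\lambda_k$ as in (1.2). Write $c=c_{z,\sigma}$. Since $\varphi=c^2/2$ is convex, the point is feasible. So $s^*=\tau(\sigma)\in(0,1)$ and $0\le t^*\le b(z)<1$. The first two components of (1.2), with $\partial_tF\le-1$, give

$$
\lambda_k\partial_sc(y_k)\to0,\qquad\liminf_k\lambda_k\partial_tc(y_k)\ge1. \tag{3.5}
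$$

Suppose that $t^*<b(z)$. Then $c$ vanishes at $(s^*,t^*\pm\delta)$ for some $\delta>0$. By convexity,

$$
\partial_sc(y_k)(s^*-s_k)+\partial_tc(y_k)(t^*\pm\delta-t_k)\le-c(y_k)\le0 .
$$

Hence $|\partial_tc(y_k)|\,(\delta-|t_k-t^*|)\le|\partial_sc(y_k)|\,|s_k-s^*|$, which contradicts (3.5). So $t^*=b(z)$. The third component of (1.2) says that $\xi^*$ is stationary on $Y$ for the convex function $F(b(z),\cdot)$. Therefore $\xi^*\in I(z)$. □

In the next two proofs, $\sigma$ is chosen by Lemma 3.5, $\xi_k$ denotes the third coordinate of the iterate $x_k$, and $\Pr_z$ denotes probability for the run on (3.4). By Lemma 3.5 and Fatou's lemma, for every open $U\subseteq\mathbb R$ and every $j$,

$$
z\mapsto\Pr\nolimits_z(\xi_k\in U\text{ for some }k\ge j)\quad\text{is lower semicontinuous.} \tag{3.6}
$$

**Theorem 3.7.** *Let $X=[0,1]^3$ and $m=1$. There is a $C^\infty$ function $f$, convex on $X$, with the following property. For every randomized algorithm and every $p>0$, there is a nonnegative convex $C^\infty$ function $c$ such that (1.1) is feasible and*

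$$
\Pr\big(\{x_k\}\text{ converges to an asymptotically stationary point}\big)<p .
$$

*In particular, every deterministic algorithm fails to converge to a solution on some such problem.*

**Proof.** Let $Y=[0,1]$ and $D=\mathbb Q\cap[0,1]$. For all rational $r$ and all $j\ge1$, include among the pairs $(P_i,H_i)$ the pairs

$$
\big(\{z\mid z_k\le r\ \ \forall k\ge j\},\ (-\infty,r]\big),\qquad
\big(\{z\mid z_k\ge r\ \ \forall k\ge j\},\ [r,\infty)\big). \tag{3.7}
$$

The sets $P_i$ are closed, and $I(z)=[\liminf z_k,\limsup z_k]$. Take $f=F$.

Let $V$ be the event in the theorem, and suppose that $\Pr_z(V)\ge p$ for all $z$. By Lemma 3.6, on $V$ the sequence $\xi_k$ converges to a point of $I(z)$. For $q\ge0$, consider the following statement.

> $\mathrm C(q)$: For every closed interval $J\subseteq[0,1]$ of positive length, every finite word over $D$ can be continued by terms in $J$ to a sequence $z$ with $\Pr_z(\{\xi_k\}\text{ has a limit point in }J)\ge q$.

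Clearly $\mathrm C(0)$ holds. We show that $\mathrm C(q)$ implies $\mathrm C(q+p/2)$. This gives a contradiction after finitely many applications.

Fix $J$, a word, and an integer $M\ge2/p$. Choose disjoint closed intervals $J_1,\dots,J_M\subset J$ of positive length. We lengthen the word in stages $j=1,2,\dots$. At stage $j$, let $i\equiv j\pmod M$ and

$$
W_j=\{\operatorname{dist}(\xi_k,J_i)<1/j\text{ for some }k\ge j\}.
$$

By $\mathrm C(q)$, the current word has a continuation $z'$ by terms in $J_i$ with $\Pr_{z'}(W_j)\ge q$. By (3.6), $z'$ has a strictly longer initial word all of whose continuations give $W_j$ probability at least $q-1/j$. This becomes the current word.

The stages define a sequence $z$ whose added terms lie in $J$, and $\Pr_z(W_j)\ge q-1/j$ for all $j$. Let $B_i$ be the event that $\{\xi_k\}$ has a limit point in $J_i$. It occurs whenever infinitely many $W_j$ with $j\equiv i\pmod M$ occur. By the reverse Fatou lemma, $\Pr_z(B_i)\ge q$ for each $i$.

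A convergent sequence has only one limit point, so the events $V\cap B_i$ are disjoint. Hence $\Pr_z(V\cap B_i)\le1/M$ for some $i$, and

$$
\Pr\nolimits_z(V\cup B_i)\ge p+q-1/M\ge q+p/2 .
$$

Since $I(z)\subseteq J$, each of $V$ and $B_i$ gives a limit point in $J$. This proves $\mathrm C(q+p/2)$. □

**Theorem 3.8.** *Let $X=[0,1]^2\times[0,\infty)$ and $m=1$. There is a $C^\infty$ function $f$, convex on $X$, with the following property. For every randomized algorithm and every $p>0$, there is a nonnegative convex $C^\infty$ function $c$ such that (1.1) is feasible, has a solution, and*

$$
\Pr\big(\{x_k\}\text{ is bounded and has an asymptotically stationary limit point}\big)<p .
$$

**Proof.** Let $Y=[0,\infty)$ and $D=\{0,1,2,\dots\}$, and use only the second kind of pair in (3.7). When $\liminf z_k$ is finite, $I(z)=[\liminf z_k,\infty)$ and (3.4) has a solution. Let $V$ be the event in the theorem, and suppose that $\Pr_z(V)\ge p$ for all such $z$. Consider the following statement.

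> $\mathrm C'(q)$: For every integer $\alpha\ge0$, every finite word can be continued by terms not less than $\alpha$ to a sequence $z$ with $\Pr_z(\limsup\xi_k\ge\alpha)\ge q$.

Clearly $\mathrm C'(0)$ holds. Assume $\mathrm C'(q)$, and fix $\alpha$ and a word. Let $W_j=\{\xi_k>\alpha+j\text{ for some }k\}$. At stage $j$, apply $\mathrm C'(q)$ with $\alpha+j+1$. By (3.6), we can lengthen the word by terms not less than $\alpha+j+1$ so that every continuation gives $W_j$ probability at least $q-1/j$. Then append one term equal to $\alpha$.

The resulting sequence has $\liminf z_k=\alpha$. With probability at least $q$, infinitely many $W_j$ occur, and then $\limsup\xi_k=\infty$. This event is disjoint from $V$. On $V$, Lemma 3.6 gives $\limsup\xi_k\ge\alpha$. Thus $\mathrm C'(q+p)$ holds, and repetition gives a contradiction. □

Replacing $c$ by $c+1$ changes neither the available information, nor the solutions, nor the asymptotically stationary points. So both theorems hold for infeasible problems as well. The results of this section are collected in the next theorem.

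**Theorem 3.9.** *For algorithms in the sense of Definition 2.1, the following statements hold.*

(i) *Under (AS1), one algorithm has only solutions as limit points.*

(ii) *Under (AS1), convergence to a solution is attainable on all problems satisfying (AS2) with a prescribed modulus. It is also attainable on all problems with $n=2$ and convex $f$ and $\varphi$.*

(iii) *On feasible $C^\infty$ convex problems in $[0,1]^3$, no algorithm converges to an asymptotically stationary point with probability bounded away from zero.*

(iv) *On feasible, solvable $C^\infty$ convex problems in $[0,1]^2\times[0,\infty)$, no algorithm generates a bounded sequence having such a limit point with probability bounded away from zero.*

## 4. Several levels of priority

Let $X$ be a bounded box, and let $f_1,\dots,f_K$ be convex on $X$ and continuously differentiable near it. Put

$$
S_0=X,\qquad S_j=\operatorname*{argmin}_{x\in S_{j-1}}f_j(x),\quad j=1,\dots,K. \tag{4.1}
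$$

The task is to find a point of $S_K$. Problem (1.1) corresponds to $K=2$, $f_1=\varphi$ and $f_2=f$. Larger $K$ arises when the constraints are ranked by importance. The classical approach uses several penalty parameters and sends them to zero one after another. We show that no adaptive rule can reduce the number of these limits.

Following [5], a *tower of height $h$* is a family of deterministic algorithms indexed by positive integers $k_2,\dots,k_h$, with iterates $x_{k_1,\dots,k_h}$, where $k_1$ counts the steps. It *solves* (4.1) if

$$
\lim_{k_h\to\infty}\cdots\lim_{k_1\to\infty}x_{k_1,\dots,k_h}
$$

exists and lies in $S_K$. It *approaches* $S_K$ if the inner $h-1$ limits exist and their distance to $S_K$ tends to zero as $k_h\to\infty$. A tower of height one is an ordinary algorithm.

We use the Borel classes in $Z=\{0,1\}^{\mathbb N}$. The class $\Sigma_1$ consists of the open sets, $\Pi_j$ of the complements of $\Sigma_j$ sets, and $\Sigma_{j+1}$ of the countable unions of $\Pi_j$ sets. A set *separates* two sets if it contains the first and misses the second. The following facts are classical [17, Sections 22 and 24].

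(F1) The class $\Sigma_j$ is closed under countable unions and finite intersections. Also $\Sigma_j\cup\Pi_j\subseteq\Sigma_{j+1}$, and some $\Pi_j$ set is not in $\Sigma_j$.

(F2) For $j\ge2$, any two disjoint $\Pi_j$ sets are separated by a set in $\Sigma_j\cap\Pi_j$. There are two disjoint $\Sigma_j$ sets that are not.

(F3) If a real function is an $h$-fold iterated pointwise limit of continuous functions, then its preimages of open sets are in $\Sigma_{h+1}$.

**Lemma 4.1.** *Let $K\ge2$, let $P_1,P_2,\ldots\in\Pi_{K-1}$, and let $H_i$ be closed half-lines. Suppose that $I(z)=[0,1]\cap\bigcap_{i:\,z\in P_i}H_i$ is nonempty for all $z$. Then there are a family $c_{z,\sigma}$ as in Lemma 3.4 and fixed $C^\infty$ functions $f_2,\dots,f_K$, convex on $X=[0,1]^{K+1}$, such that for $f_1=c_{z,\sigma}$,*

$$
S_K=\{\pi(z,\sigma)\}\times I(z)\quad\text{for some }\pi(z,\sigma)\in[0,1]^K .
$$

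**Proof.** The case $K=2$ is Lemma 3.6. Let $K>2$ and $\beta(z)=\tau(a(z))$, with $a(z)$ as in (3.3). We have $\beta(z)<r$ if and only if there is a finite index set $\Lambda$ such that

$$
z\notin P_i\ \text{ for all }i\in\Lambda,\qquad \frac34-\sum_{i\in\Lambda}3^{-i}<r .
$$

By (F1), the set $\{\beta<r\}$ is in $\Sigma_{K-1}$, so it is a countable union of $\Pi_{K-2}$ sets. For every rational $r$, pair each of these sets with the half-line $(-\infty,r]$. The interval defined by these pairs is $[0,\beta(z)]$.

By induction, there are $K-1$ levels on $[0,1]^K$ whose solution set is $\{\pi'\}\times[0,\beta(z)]$. Call their last variable $t$, add a variable $\xi\in[0,1]$, and let $f_K=F(t,\xi)$ be given by Lemma 3.3 for the half-lines $H_i$. Then $S_K=\{(\pi',\beta(z))\}\times I(z)$. □

**Theorem 4.2.** *Let $K\ge2$.*

(i) *There is a tower of height $K$ that solves every problem (4.1), and a tower of height $K-1$ that approaches $S_K$ on every problem (4.1).*

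(ii) *No tower of height $K-1$ solves all problems (4.1) with $C^\infty$ data on $[0,1]^{K+1}$.*

(iii) *If $K\ge3$, no tower of height $K-2$ approaches $S_K$ on all such problems, even on those for which $S_K$ is a single point.*

**Proof.** (i) Put $\theta_j=1/k_j$, $\Phi_{K+1}=\|\cdot\|^2$ and $\Phi_j=f_j+\theta_j\Phi_{j+1}$. The function $\Phi_1$ is strongly convex with the known constant $\mu=2\theta_1\cdots\theta_K$. Scan a dense sequence of points $x\in X$ until

$$
\max_{y\in X}\nabla\Phi_1(x)^T(x-y)\le\mu/k_1^2 .
$$

This takes finitely many queries and gives a point within $1/k_1$ of the minimizer of $\Phi_1$ on $X$. Use these points as iterates, repeating each one while the next is computed.

Let $x$ minimize $\Phi_j$ on $S_{j-1}$, and let $\hat x$ minimize $\Phi_{j+1}$ on $S_j$. Then $\Phi_j(x)\le\Phi_j(\hat x)$ and $f_j(x)\ge f_j(\hat x)$. Hence

$$
\Phi_{j+1}(x)\le\Phi_{j+1}(\hat x),\qquad f_j(x)\le f_j(\hat x)+O(\theta_j).
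$$

So $x\to\hat x$ as $\theta_j\to0$. After $K$ limits we obtain the least-norm point of $S_K$.

For the second tower, set $k_K=k_{K-1}$ and $\theta=1/k_{K-1}$. The inner $K-2$ limits give the minimizer of $f_{K-1}+\theta f_K+\theta^2\|\cdot\|^2$ on $S_{K-2}$, up to a vanishing error when $K=2$. The same comparison with a point of $S_K$ shows that all its limit points, as $\theta\to0$, lie in $S_K$.

(ii) Let $A_0$ and $A_1$ be any disjoint $\Sigma_K$ sets, and write each as a countable union of $\Pi_{K-1}$ sets. Pair the pieces of $A_0$ with $(-\infty,0]$ and those of $A_1$ with $[1,\infty)$. Lemma 4.1 gives problems with

$$
I(z)=\{0\}\ \text{on }A_0,\qquad I(z)=\{1\}\ \text{on }A_1,\qquad I(z)=[0,1]\ \text{elsewhere.}
$$

Suppose that a tower of height $h$ solves all of them. Choose $\sigma$ by Lemma 3.5, and let $\zeta(z)$ be the last coordinate of the final limit. Then $\zeta=0$ on $A_0$ and $\zeta=1$ on $A_1$. All iterates are continuous in $z$, so by (F3) the preimages of open sets under $\zeta$ are in $\Sigma_{h+1}$.

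If $h=K-1$, then $\zeta^{-1}(0)$ and $\zeta^{-1}(1)$ are disjoint $\Pi_K$ sets. By (F2), a set in $\Sigma_K\cap\Pi_K$ separates them, and hence separates $A_0$ and $A_1$. Taking the inseparable pair of (F2) gives a contradiction.

(iii) Take $A_1\in\Pi_{K-1}\setminus\Sigma_{K-1}$ and $A_0=Z\setminus A_1$. Both are in $\Sigma_K$. Now $S_K$ is always a single point, so a tower that approaches it solves the problem. If $h=K-2$, then $A_1=\{\zeta>1/2\}\in\Sigma_{K-1}$, a contradiction. □

In particular, with three levels no deterministic algorithm can guarantee even that the distance to the solution tends to zero.

## 5. Discussions

Global convergence theorems without regularity, such as that of [12], usually assume bounded iterates and draw conclusions about limit points. For general smooth data, neither feature can be removed by improving the algorithm. Theorem 3.8 shows that the existence of a solution cannot replace the boundedness assumption. Theorem 3.7 shows that limit points cannot be replaced by a limit. Both hold even if the objective is known in full and only one convex constraint has to be evaluated.

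The results have definite limits. They concern methods that evaluate the problem functions, and say nothing about methods that analyse a formula for them. The problems (3.4) have no Lagrange multipliers, their constraints are not analytic, and the bad problem depends on the algorithm. By Theorem 3.1, none of these three features can be avoided on a bounded box. The obstruction is that the sensitivity of the optimal value to constraint violation is not known in advance.

Two questions remain open here. We have not determined the number of limits needed for $K\ge3$ levels when $n\le K$. We have also treated randomization only for ordinary algorithms, and do not know whether it can lower the height of a tower in general.
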